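# Approximating the Optimal Regret at Every Horizon against a Finite List of Follower Behaviours

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated leadership game in which the follower obeys one of $K$ known memoryless behavioural profiles, and the leader does not know which. The smallest achievable regret is often constant in the horizon, but attaining it by backward induction takes exponential time. We ask how well it can be approximated. We give an algorithm that solves $K+2$ one-round optimization problems per round and whose Bayesian regret, for every prior and at every horizon, is at most $K\,\mathrm{polylog}(K,\lambda)$ times that of the best policy. Here $e^{-\lambda}$ is a lower bound on the non-zero response probabilities, and the commitments form any compact set on which the expected losses are continuous. The bound has no additive term, and the ratio does not depend on the horizon, on the number of commitments, or on how similar the profiles are. When the commitments are listed explicitly, the algorithm runs in polynomial time. Under the Hypergraph Dense vs Random conjecture, no polynomial-time algorithm has ratio $K^{1-\delta}$.

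## 1 INTRODUCTION

In a *leadership game*, a leader announces a randomized strategy and a follower reacts to it. Security is the main application: a defender announces how often each target will be patrolled, and an attacker chooses where to strike. The right announcement depends on how the attacker reacts, and the available models range from perfect rationality to complete indifference to the patrols.

Bisi et al. (2017) proposed to keep a list of $K$ such behavioural profiles and to find the true one while playing. Their first algorithm, *Follow the Belief* (FB), best responds to the most likely profile, and has constant regret if the profiles are suitably separated. The second, *Follow the Regret* (FR), minimizes the expected regret directly by backward induction. With $M$ targets and $N$ rounds it costs $O((MK)^{2N})$, so in practice the recursion is truncated. Its regret was left open.

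The question behind FR is *whether a leader can learn almost as cheaply as possible without planning ahead*. The usual regret bounds do not answer it. Depending on the list, the optimal regret may be constant or logarithmic, or may grow like a power of $N$ for a very long time. When it is constant, an additive term of order $\sqrt N$, or even $o(\ln N)$, hides the quantity of interest. We therefore look for a purely multiplicative guarantee. Two features of leadership games make this difficult: the leader has a continuum of actions, and a list can mix noisy profiles with deterministic ones, which a single observation may refute.

**Original contributions** We first show that FR can suffer linear regret at any fixed recursion depth, on instances whose optimal regret is constant. We then introduce *Follow the Evidence* (FE), which uses neither lookahead nor the horizon. Assume that the expected losses are continuous on a compact set of commitments and that non-zero attack probabilities are at least $e^{-\lambda}$. We prove that the Bayesian regret of FE is within a factor $K\,\mathrm{polylog}(K,\lambda)$ of the optimum at all horizons simultaneously. For fixed $\lambda$ the factor is $O(K\ln^2K)$. The optimum ranges over all policies, including those that use commitments unavailable to FB and FR. In particular, FE has constant regret whenever any policy does. Finally, for explicitly listed commitments, we show that polynomial-time algorithms cannot reach a polylogarithmic ratio unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and cannot improve the exponent of $K$ under the Hypergraph Dense vs Random conjecture.

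## 2 RELATED WORKS

Online learning in leadership games has been studied against rational followers with known (Balcan et al., 2015) or unknown (Bollini et al., 2026) payoff types. These works bound the worst-case growth of the regret. We adopt the model of Bisi et al. (2017), and compare with the best policy for the given list.

This model is a structured bandit with finitely many hypotheses. The optimal coefficient of $\ln N$ in such problems is classical (Agrawal et al., 1989; Graves and Lai, 1997), and it is attained by algorithms with instance-dependent additive terms (Combes et al., 2017; Wagenmaker and Foster, 2023). Lattimore and Munos (2014) give conditions for bounded regret. The decision-estimation coefficient (Foster et al., 2023) gives general upper and lower bounds on the minimax regret, aimed at regret of order $\sqrt N$ and above. None of these results bounds the ratio to the optimal regret at every horizon.

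Multiplicative guarantees are known in other settings. Thompson sampling makes at most twice the optimal number of mistakes when the arms are independent (Guha and Munagala, 2014; Sellke and Valiant, 2026). Optimal decision trees admit a logarithmic approximation when the cost of a test does not depend on the hypothesis (Gupta et al., 2017). In our problem it does, and this is the source of our hardness result. Brukhim et al. (2025) prove a different hardness result, on finding an optimal action with few queries. To the best of our knowledge, no horizon-independent approximation of the optimal regret has been published for general finite lists of models.

FE borrows several ideas. Choosing experiments by their information, relative to their cost, goes back to Chernoff (1959) and underlies information-directed sampling (Russo and Van Roy, 2018). Randomizing inversely to cost appears in Raghavan and Snir (1994) and Abe and Long (1999). Controlling likelihood ratios through accumulated Hellinger integrals is standard (Jacod and Shiryaev, 2003).

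## 3 PROBLEM FORMULATION

We use the language of security games. There are $M$ targets, with values $v_m\in(0,1]$. The defender may commit to any strategy in a set $\mathcal X$ contained in the simplex $\Delta_M$, for instance the whole simplex. A *profile* $A_k$ assigns to each $x\in\mathcal X$ a distribution $q_k(\cdot|x)$ over the targets.

At round $n$ the defender announces $x_n$ and observes the attacked target $m_n\sim q_{k^*}(\cdot|x_n)$, where $A_{k^*}$ is the true profile. The expected loss and the *gap* of $x$ against $A_k$ are

$$L_k(x)=\sum_m q_k(m|x)\,v_m(1-x_m),\qquad g_k(x)=L_k(x)-\inf_{x'\in\mathcal X}L_k(x').$$

**Definition 1.** *An instance consists of the values $v_m$, the set $\mathcal X$, profiles $A_1,\dots,A_K$ with $K\ge2$, and a prior $\pi$ over them. The defender knows all of these, but not $k^*$.*

**Definition 2.** *A policy $\mathfrak U$ chooses $x_n$, possibly at random, from the past commitments and attacks. Its pseudo-regret against $A_k$, its Bayesian pseudo-regret and the optimal pseudo-regret are*

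$$R^k_N(\mathfrak U)=\mathbb E_k\sum_{n=1}^N g_k(x_n),\qquad R_N(\mathfrak U)=\sum_k\pi_kR_N^k(\mathfrak U),\qquad R_N^*=\inf_{\mathfrak U}R_N(\mathfrak U).$$

The policies in the infimum may depend on $N$ and $\pi$. A randomized policy is a mixture of deterministic ones, so they can be taken to be deterministic.

**Assumption 1.** *The set $\mathcal X$ is compact and each $L_k$ is continuous. The defender knows $\lambda\ge2$ such that every non-zero $q_k(m|x)$ is at least $e^{-\lambda}$.*

Every instance with finite $\mathcal X$ satisfies the assumption. The responses may be discontinuous, may have different supports, and may be arbitrarily close to each other. Our upper bound uses only that the gaps are continuous and non-negative, so it also covers general-sum games.

## 4 ANALYSED ATTACKER PROFILES

Assumption 1 holds on the whole simplex for any list drawn from the three families of Bisi et al. (2017).

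**Stochastic attacker** The distribution $q_k(\cdot|x)$ is known and does not depend on $x$. The loss is linear, and $\lambda$ is determined by the smallest positive probability.

**Stackelberg attacker** She attacks a target maximizing $v_m(1-x_m)$, breaking ties by a fixed order. Her probabilities are $0$ or $1$, and the loss $\max_m v_m(1-x_m)$ is continuous.

**SUQR attacker** Here $q_k(m|x)\propto\exp(-\alpha x_m+\beta v_m)$ with $\alpha\ge0$ (Nguyen et al., 2013). The loss is continuous and any $\lambda\ge\alpha+|\beta|+\ln M$ is valid. Our ratio is thus polylogarithmic in the rationality parameter $\alpha$.

## 5 IDENTIFYING THE ATTACKER

We start from the existing approach. With depth $h$, FR finds the plan that minimizes the expected regret of the next $h$ rounds using best responses to listed profiles, and executes its first step.

**Theorem 1** (FR pseudo-regret lower bound)**.** *For every $h\ge1$ there is an instance with two targets, one stochastic profile, one Stackelberg profile and the uniform prior such that, for all $N$,*

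$$R_N^*\le\frac12\qquad\text{and}\qquad R_N(\mathrm{FR}(h))=\frac{N}{2(h+2)}.$$

This is a case of incomplete learning, familiar from Bayesian pricing (Harrison et al., 2012). All proofs are in Appendix A.

### 5.1 FOLLOW THE EVIDENCE

FE treats regret as a budget to be spent on evidence. Like FB, it keeps the posterior $b_n$ obtained from the *uniform* distribution over the profiles. The prior $\pi$ enters only through the costs. The cost of a commitment and the predicted response to it are

$$c_n(x)=\sum_k b_n(k)\,d_k(x),\qquad \bar q_n(m|x)=\sum_k b_n(k)\,q_k(m|x),$$

where $d_k=K\pi_kg_k$.

Evidence is measured at several scales. Let $J=\lceil\log_2\lambda\rceil$, $\theta_*=2^{-J}$ and $\Theta=\{\frac12,\frac14,\dots,\theta_*\}\cup\{0\}$. For $\theta\in\Theta$ and $b_n(k)>0$, the *evidence* that $x$ provides on $A_k$ is

$$I_n^{k,\theta}(x)=1-\sum_{m:\,q_k(m|x)>0}\bar q_n(m|x)^{1-\theta}\,q_k(m|x)^\theta\in[0,1].$$

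We set it to zero if $b_n(k)=0$. Informally, scale $\theta$ measures progress towards dividing $b_n(k)$ by $e^{1/\theta}$. Scale $0$ is the probability of refuting $A_k$ outright.

FE keeps $H=K(J+1)$ counters $h_n^{k,\theta}$, which record the expected evidence bought so far. Let $\ell=\ln(8H)$ and $\varphi(h)=(1+h/\ell)^{-2}$. The budget is divided among $K+2$ goals $F_i$, with shares $\omega_i$:

| Index | Goal $F_i(x)$ | Share $\omega_i$ |
|---|---|---|
| $i=0$ | $1$ | $1/3$ |
| $i=1,\dots,K$ | $I_n^{i,\theta_*}(x)$ | $1/(3K)$ |
| $i=K+1$ | $\sum_{k,\theta}\varphi(h_n^{k,\theta})\,I_n^{k,\theta}(x)$ | $1/3$ |

The first goal is to get through the round cheaply. The next $K$ ensure that no profile is neglected, however long the game lasts. The last favours the counters that are still small.

**Algorithm 1** FE$(\pi,\lambda)$

1. Set $b_1(k)=1/K$ and $h_1^{k,\theta}=0$ for all $k,\theta$. Repeat Lines 2–6 for $n=1,2,\dots$
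2. If $\min_xc_n(x)=0$, let $p_n$ be a point mass on a minimizer and go to Line 5.
3. For each $i$, find $y_i\in\mathcal X$ maximizing $F_i(x)/c_n(x)$ up to a factor $2$.
4. Let $p_n$ select $y_i$ with probability proportional to $\omega_i/c_n(y_i)$.
5. Draw $x_n\sim p_n$, announce $x_n$, and observe $m_n$.
6. Set $b_{n+1}(k)=b_n(k)\,q_k(m_n|x_n)/\bar q_n(m_n|x_n)$ and $h_{n+1}^{k,\theta}=h_n^{k,\theta}+\bar I_n^{k,\theta}$, where $\bar I_n^{k,\theta}=\mathbb E_{x\sim p_n}I_n^{k,\theta}(x)$.

Line 4 makes each goal account for exactly its share of the expected cost.

**Theorem 2** (FE pseudo-regret upper bound)**.** *Under Assumption 1, for every prior and every $N$,*

$$R_N(\mathrm{FE})\le\rho\,R_N^*,\qquad \rho=C\,H\ln(8H)\,(1+\ln K),$$

*where $H=K(1+\lceil\log_2\lambda\rceil)$ and $C$ is an absolute constant.*

The proof needs no description of the optimal policy. We fix a run of FE and simulate a competitor beside it, slowed down by a factor close to $H$ and fed with attacks drawn from the predictions of FE. With probability at least $1/2$, the competitor never gets substantially ahead of FE in discrediting any profile. On that event it pays, up to the slowdown, for what FE spends.

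**Corollary 1** (Constant pseudo-regret)**.** *Under Assumption 1, suppose that for each $N$ some policy has pseudo-regret at most $f(N)$ against every profile. Then FE with the uniform prior has $R_N^k(\mathrm{FE})\le K\rho f(N)$ for all $k$ and $N$. In particular, FE has bounded pseudo-regret whenever any policy does.*

No separation between the profiles is required. If the horizon is known, the extra factor $K$ can be removed.

**Corollary 2** (Profile-wise guarantee)**.** *Under Assumption 1, let $N$, $\varepsilon>0$ and $r_1,\dots,r_K\in[0,N]$ be given, and suppose that some policy has $R_N^k\le r_k$ for all $k$. Then a policy using $\mathrm{poly}(N,\rho,1/\varepsilon)$ simulated runs of FE has $R_N^k\le\rho r_k+\varepsilon$ for all $k$. If the $r_k$ are equal, their value need not be known.*

### 5.2 COMPUTATIONAL COMPLEXITY

When $\mathcal X$ is listed explicitly, a round of FE takes $O(|\mathcal X|MH)$ arithmetic operations and square roots. Polynomially many bits suffice: underestimating the evidence by a constant factor only changes $C$. When $\mathcal X$ is the whole simplex, Theorem 2 reduces planning to the one-round problems of Lines 2–3. These are generally non-convex, and we do not claim that they are always easy.

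We now show that a ratio growing with $K$ is unavoidable. We use the following conjecture, read as applying to randomized algorithms.

**Conjecture 1** (Hypergraph Dense vs Random; Chlamtáč et al., 2017, Conjecture 1.5)**.** *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$, and let $w^{1+\beta}\le\nu^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes with high probability a random $r$-uniform hypergraph on $\nu$ vertices with edge probability $\nu^{\alpha-r+1}$ from an adversarial one whose densest subhypergraph on $w$ vertices has average degree $w^\beta$.*

**Theorem 3** (Hardness of approximation)**.** *Fix $\delta\in(0,1/2)$. Suppose that a policy runs in time polynomial in $N$ and in the size of an explicitly listed instance, and always guarantees*

$$R_N\le\varrho(K)\,R_N^*+N^{1/2-\delta}.$$

*(i) If $\varrho(K)=2^{(\log K)^{1-\delta}}$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

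*(ii) If $\varrho(K)=K^{1-\delta}$, then Conjecture 1 is false.*

*Both statements hold already for five targets and $\lambda=O(\ln K)$.*

On these instances FE has ratio $K^{1+o(1)}$. Under Conjecture 1, the best exponent of $K$ achievable in polynomial time is therefore exactly $1$. The hard instances use profiles given by tables, rather than those of Section 4.

## 6 CONCLUSIONS AND FUTURE RESEARCH

Under Assumption 1, a leader with $K$ candidate behaviours can come within a factor nearly linear in $K$ of the optimal regret, at every horizon, by solving one-round problems only. Conditionally on Conjecture 1, efficient planning cannot improve the exponent for general lists.

We have not optimized the constant (the proof gives $C=1.5\cdot10^6$), nor evaluated FE experimentally. It remains open whether the dependence on $\ln\lambda$ is necessary, whether the families of Section 4 admit a smaller ratio, and what can be guaranteed against followers with memory.

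## A PROOFS

### A.1 PROOF OF THEOREM 1

Let $\varepsilon=1/(h+1)$, $v=(\varepsilon,1)$ and $\mathcal X=\Delta_2$. The stochastic profile always attacks target 1, and the Stackelberg profile breaks ties in favour of target 1. The best responses to them are $x'=(1,0)$ and $x^\circ=(\varepsilon,1)/(1+\varepsilon)$, respectively.

Playing $x'$ reveals the profile, at expected regret $1/(2(1+\varepsilon))$. Hence $R^*_N\le1/2$. Under $x^\circ$ both profiles attack target 1, so the belief does not change, and the expected regret is $\varepsilon/(2(1+\varepsilon))=1/(2(h+2))$. Since $h\varepsilon<1$, playing $x^\circ$ for $h$ rounds is strictly cheaper than any plan starting with $x'$. Thus FR plays $x^\circ$ forever. ∎

### A.2 PROOF OF THEOREM 2

Throughout, $0^a=0$ for every real $a$. We use Ville's inequality: a non-negative supermartingale starting at $1$ ever reaches $u$ with probability at most $1/u$. Note that $H\ge4$, so $\ell>3$.

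Let $\mathbb P$ and $\mathbb E$ refer to a run of FE against a uniformly drawn profile, and let $s_n=\mathbb E_{x\sim p_n}c_n(x)$. Since $b_n$ is the posterior under $\mathbb P$ and $d_k=K\pi_kg_k$,

$$R_N(\mathrm{FE})=\mathbb E\sum_{n\le N}s_n.\tag{1}$$

Put $t_n(x)=s_n/c_n(x)$ if $\min c_n>0$, and $t_n\equiv0$ otherwise. In both cases $s_n=t_n(x)c_n(x)$ for every $x$.

**Lemma 1.** *For all $n$, $k$ and $x\in\mathcal X$,*

$$t_n(x)\le6,\qquad t_n(x)\,I_n^{k,\theta_*}(x)\le6K\,\bar I_n^{k,\theta_*},\tag{2}$$

$$t_n(x)\sum_{k,\theta}\varphi(h_n^{k,\theta})\,I_n^{k,\theta}(x)\le6\sum_{k,\theta}\varphi(h_n^{k,\theta})\,\bar I_n^{k,\theta}.\tag{3}$$

*Proof.* By Assumption 1 the minimum of $c_n$ exists. If it is zero, there is nothing to prove. Otherwise the ratios $F_i/c_n$ are bounded, so the $y_i$ exist. The shares sum to one, so index $i$ is selected with probability $s_n\omega_i/c_n(y_i)$. Therefore

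$$\mathbb E_{p_n}F_i\ge s_n\omega_i\frac{F_i(y_i)}{c_n(y_i)}\ge\frac{\omega_i}2\,t_n(x)F_i(x).$$

Take $i=0$, $i=k$ and $i=K+1$. ∎

Let $W_k=\max_{n\le N}b_n(k)\ge1/K$. Let $G$ be the smallest number such that $G\ge\ell$ and

$$(Kb_n(k))^\theta\le\exp(G-h_n^{k,\theta})\qquad\text{for all }k,\ \theta\in\Theta,\ n\le N.\tag{4}$$

**Lemma 2.** $\mathbb E[G^2W_k]\le5\ell^2(1+\ln K)/K$.

*Proof.* Given the past and $x_n$, the attack has law $\bar q_n(\cdot|x_n)$. By Line 6,

$$\mathbb E[b_{n+1}(k)^\theta\mid\text{past}]=b_n(k)^\theta\,(1-\bar I_n^{k,\theta}).$$

So $(Kb_n(k))^\theta\exp(h_n^{k,\theta})$ is a supermartingale starting at $1$. A union bound gives $\mathbb P(G>u)\le He^{-u}$ for $u\ge\ell$, and hence

$$\mathbb E(G^2-4\ell^2)_+\le\int_{2\ell}^\infty2uHe^{-u}\,du=\frac{4\ell+2}{64H}\le\frac{\ell^2}K.$$

Since $b_n(k)$ is a martingale, $\mathbb P(W_k\ge w)\le1/(Kw)$, and so $\mathbb EW_k\le(1+\ln K)/K$. The claim follows from $G^2W_k\le4\ell^2W_k+(G^2-4\ell^2)_+$. ∎

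The main step is an inequality that holds on every single run.

**Lemma 3.** *Let $\mathfrak U$ be a deterministic policy and let $r_k=K\pi_kR_N^k(\mathfrak U)$. On every run of FE,*

$$\sum_{n\le N}s_n\le2e^2\,\Gamma\sum_kW_kr_k,\qquad\text{where }\Gamma=2\cdot10^4\,HG^2/\ell.$$

*Proof.* Fix the run. From now on $b_n,\bar q_n,c_n,s_n,t_n,I_n,h_n,G$ and $W_k$ are deterministic, and $n\le N$.

We simulate $\mathfrak U$ on a separate probability space, written $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$. Set $V_1^k=1$ for all $k$. At round $n$, let $z_n$ be the commitment that $\mathfrak U$ prescribes after the attacks it has been given so far. Let $a_n=t_n(z_n)/\Gamma$, which is at most $1$ by (2).

- With probability $a_n$ the simulation *moves*. It draws $m\sim\bar q_n(\cdot|z_n)$, gives $m$ to $\mathfrak U$, and sets $V_{n+1}^k=V_n^k\xi^k$, where $\xi^k=q_k(m|z_n)/\bar q_n(m|z_n)$.
- Otherwise nothing changes.

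If $b_n(k)>0$, the support of $q_k(\cdot|z_n)$ lies in that of $\bar q_n(\cdot|z_n)$. In that case, given the past and given a move,

$$\tilde{\mathbb E}\,\xi^k=1,\qquad\tilde{\mathbb E}\,(\xi^k)^\theta=1-I_n^{k,\theta}(z_n).\tag{5}$$

*Step 1: the cost of the simulation.* Consider the variant in which attacks are drawn from $q_k$ instead of $\bar q_n$. Its moves form an initial segment of a play of $\mathfrak U$ against $A_k$, so their expected total $d_k$-cost is at most $r_k$. On every history of positive $\tilde{\mathbb P}$-probability, $V_n^k$ is the likelihood ratio of the variant to the simulation. Since $d_k\ge0$,

$$\tilde{\mathbb E}\sum_na_nV_n^k\,d_k(z_n)\le r_k.\tag{6}$$

*Step 2: the simulation gets little evidence on small counters.* Call $(k,\theta)$ *open* at round $n$ if $b_n(k)>0$ and $h_n^{k,\theta}<4G$. The rounds at which a pair is open form a non-empty initial segment. An open pair has $\varphi(h_n^{k,\theta})\ge\ell^2/(25G^2)$.

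For each counter, $\varphi$ is decreasing and $\bar I_n=h_{n+1}-h_n\le1$, so

$$\sum_n\varphi(h_n)\bar I_n\le\sum_n\left(\int_{h_n}^{h_{n+1}}\varphi+\varphi(h_n)-\varphi(h_{n+1})\right)\le\ell+1\le\frac{4\ell}3.$$

Together with (3), this gives, on every path of the simulation,

$$\sum_na_n\sum_{(k,\theta)\text{ open at }n}I_n^{k,\theta}(z_n)\le\frac1\Gamma\cdot\frac{25G^2}{\ell^2}\cdot6H\cdot\frac{4\ell}3=\frac1{100}.\tag{7}$$

*Step 3: likelihood ratios of open pairs.* Say that $(k,\theta)$ *fails* if, at some round at which it is open,

- $|\ln V_n^k|\ge1/\theta$, in the case $\theta>0$;
- $V_n^k=0$, in the case $\theta=0$.

Let $E^{k,\theta}=\tilde{\mathbb E}\sum_na_nI_n^{k,\theta}(z_n)$, summed over the rounds at which the pair is open. For $\theta=0$, a move has $\xi^k=0$ with probability $I_n^{k,0}(z_n)$, so the pair fails with probability at most $E^{k,0}$.

For $\theta>0$, let $f(v)=1-\theta+\theta v-v^\theta$. This function is convex, with minimum $f(1)=0$. If $v\le e^{-1/\theta}$, then $f(v)\ge1/2-1/e>1/8$. If $v\ge e^{1/\theta}$, then $f(v)\ge1/2+\theta e^{1/\theta}-e\ge1/2$.

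Let $\tau$ be the first round of failure, or the last open round if there is no failure. By (5), and since $(V_n^k)^\theta\le e$ for $n<\tau$,

$$\tilde{\mathbb E}f(V^k_\tau)=\tilde{\mathbb E}\sum_{n<\tau}(V_n^k)^\theta a_nI_n^{k,\theta}(z_n)\le e\,E^{k,\theta}.$$

So the pair fails with probability at most $8e\,E^{k,\theta}$. By (7), the probability that some pair fails is at most $8e/100<1/4$.

*Step 4: likelihood ratios in the long run.* Let $\theta=\theta_*$. Every non-zero $\xi^k$ is at least $e^{-\lambda}\ge e^{-1/\theta}$. For $\xi=0$ and for $\xi\ge e^{-1/\theta}$ we have

$$\xi^{-\theta}-1+\theta(\xi-1)\le23f(\xi).$$

Indeed, at $\xi=0$ the left side is negative. At $\xi=1$ the left side and $f$ vanish together with their first derivatives. On $[e^{-1/\theta},\infty)$ the ratio of their second derivatives is $\frac{1+\theta}{1-\theta}\xi^{-2\theta}\le3e^2<23$.

While $b_n(k)>0$, Equations (5) and (2) and the bound $\Gamma\ge276K$ therefore give

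$$\tilde{\mathbb E}[(V_{n+1}^k)^{-\theta}\mid\text{past}]\le(V_n^k)^{-\theta}\left(1+23a_nI_n^{k,\theta}(z_n)\right)\le(V_n^k)^{-\theta}\exp(\bar I_n^{k,\theta}/2).$$

By Ville's inequality and a union bound over $k$, with probability at least $7/8$,

$$(V_n^k)^{-\theta_*}\le8K\exp(h_n^{k,\theta_*}/2)\qquad\text{whenever }b_n(k)>0.\tag{8}$$

Let $\mathcal G$ be the event that (8) holds and no pair fails. Then $\tilde{\mathbb P}(\mathcal G)\ge1/2$.

*Step 5: FE stays ahead.* We claim that on $\mathcal G$

$$b_n(k)\le e^2\,W_kV_n^k\qquad\text{for all }k,n.\tag{9}$$

We may assume $b_n(k)>0$. Then (4) with $\theta=0$ gives $h_n^{k,0}\le G$. So $(k,0)$ is open, and $V_n^k>0$. There are three cases.

- The pair $(k,1/2)$ is open. Then $V_n^k\ge e^{-2}$, and (9) follows from $b_n(k)\le W_k$.
- The pair $(k,1/2)$ is not open, but $(k,\theta)$ is open for some $\theta>0$. Take the largest such $\theta$. Then $h_n^{k,2\theta}\ge4G$, and (4) gives $(Kb_n(k))^{2\theta}\le e^{-3G}\le e^{-2}$. Hence $Kb_n(k)\le e^{-1/\theta}\le V_n^k$.
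- No pair $(k,\theta)$ with $\theta>0$ is open. Then $h=h_n^{k,\theta_*}\ge4G$. By (4), the bound $G\ge\ln(8K)$ and (8),
$$(Kb_n(k))^{\theta_*}\le e^{G-h}\le e^{-G-h/2}\le\frac{e^{-h/2}}{8K}\le(V_n^k)^{\theta_*}.$$

In the last two cases $b_n(k)\le V_n^k/K\le W_kV_n^k$. This proves (9).

*Step 6: conclusion.* On every path, $s_n=\Gamma a_nc_n(z_n)$, and the left side is deterministic. By (9) and (6),

$$\frac12\sum_ns_n\le\Gamma\,\tilde{\mathbb E}\left[\mathbf 1_{\mathcal G}\sum_{n,k}a_nb_n(k)\,d_k(z_n)\right]\le e^2\,\Gamma\sum_kW_kr_k.\qquad∎$$

To prove Theorem 2, take expectations in Lemma 3 and use (1) and Lemma 2:

$$R_N(\mathrm{FE})\le3\cdot10^5\,\frac H\ell\sum_kr_k\,\mathbb E[G^2W_k]\le1.5\cdot10^6\,H\ell\,(1+\ln K)\,R_N(\mathfrak U).$$

Finally, take the infimum over $\mathfrak U$. ∎

### A.3 PROOFS OF THE COROLLARIES

For Corollary 1, the uniform prior gives $R_N^k(\mathrm{FE})\le KR_N(\mathrm{FE})\le K\rho R_N^*\le K\rho f(N)$.

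For Corollary 2, run the exponentially weighted forecaster over the $K$ profiles for $T$ steps. At step $t$, with weights $\pi^t$, simulate FE with prior $\pi^t$ once against each $A_k$. Let $\hat R_t^k$ be the sum of the gaps in that run, and give profile $k$ the gain $\hat R_t^k-\rho r_k$. The gains lie in an interval of length $B=(1+\rho)N$. By Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), for every $k$,

$$\frac1T\sum_t(\hat R_t^k-\rho r_k)\le\frac1T\sum_{t,j}\pi_j^t(\hat R_t^j-\rho r_j)+B\sqrt{\frac{\ln K}{2T}}.$$

By Theorem 2, the double sum has non-positive expectation. Take $T=\lceil B^2\ln K/\varepsilon^2\rceil$, draw $t$ uniformly, and play FE with prior $\pi^t$. This randomized policy has $R_N^k\le\rho r_k+\varepsilon$. If the $r_k$ are equal, they do not affect the weights. ∎

### A.4 PROOF OF THEOREM 3

A *monotone formula of depth three* is a conjunction of clauses, each clause being a disjunction of terms and each term a conjunction of variables. Clauses and terms are non-empty. Let $\mathrm{opt}\ge1$ be the least number of true variables in a satisfying assignment.

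**Construction.** Given such a formula, create a profile $A_0$, one profile per variable and one per clause. Let $K\ge3$ be their total number. Profile $A_0$ has prior $1/2$, and the others share the rest equally. Set

$$u=K^{2\lceil7/\delta\rceil},\qquad N=uK^2,\qquad\eta=\frac1{64K^4\sqrt N},\qquad\zeta=\frac{\eta u}{K^2}=\frac{\sqrt N}{64K^8}.$$

Since $N^\delta\ge K^{14}\ge64K^8$, we have $N^{1/2-\delta}\le\zeta$.

Each commitment $x$ has a charge $\gamma_k(x)$ for each profile, and may *trigger* one profile:

| Commitment | Charge | Triggers |
|---|---|---|
| probe of variable $j$ | $K^{-2}$ for all profiles | profile of $j$ |
| test of term $T$ in clause $i$ | $1$ for the variables in $T$, otherwise $K^{-3}$ | profile of $i$ |
| stay | $1$ for clause profiles, otherwise $0$ | none |
| switch | $0$ for clause profiles, otherwise $1$ | none |

There are five targets, with values $(\frac14,\frac34,\frac12,1,1)$. The commitments are distinct strategies supported on targets 4 and 5. Let $p=1/u$ if $x$ triggers $A_k$, and $p=0$ otherwise. Then $A_k$ attacks targets 1, 2 and 3 with probabilities

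$$\frac{1-p}2-2\eta\gamma_k(x),\qquad\frac{1-p}2+2\eta\gamma_k(x),\qquad p.$$

We call an attack on target 3 a *signal*. The loss is $L_k=1/2+\eta\gamma_k$. Each profile has a commitment of zero charge, so $g_k=\eta\gamma_k$. We may take $\lambda=\ln u=O(\ln K)$.

**Lemma 4.** $\zeta\,\mathrm{opt}/16\le R_N^*\le5\zeta\,\mathrm{opt}\,\ln N$.

*Proof.* For the upper bound, take an optimal assignment. Probe each of its true variables, and then test one satisfied term per clause, repeating each commitment $\lceil u\ln N\rceil$ times. Afterwards, stay. After a signal, stay forever if it came from a probe, and switch forever if it came from a test.

The charges smaller than $1$ contribute at most $2\eta u\ln N\,(\mathrm{opt}+1)/K^2\le4\zeta\,\mathrm{opt}\ln N$. A unit charge is paid only if the true profile was triggered $\lceil u\ln N\rceil$ times without a signal. This has probability at most $1/N$, and so contributes at most $\eta\le\zeta$.

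For the lower bound, fix a deterministic policy. First consider the *idealized* game with the same gaps, in which the terms $\pm2\eta\gamma_k$ are removed from the responses. In each round a fair coin chooses between targets 1 and 2. If the true profile is triggered, a signal replaces this choice with probability $1/u$.

Condition on the fair coins, and let $x_1,\dots,x_N$ be the commitments made when no signal occurs. Against $A_0$ this is the actual play. Against a profile that this sequence triggers at most $u$ times, it is the actual play with probability at least $(1-1/u)^u\ge1/4$.

Let $S$ be the set of variables probed more than $u$ times. If $S$ satisfies the formula, $A_0$ contributes at least $\zeta\,\mathrm{opt}/2$ to the Bayesian regret. Otherwise, there is a clause $i$ all of whose terms contain a variable outside $S$, and we distinguish two cases.

- Clause $i$ is tested more than $u$ times. Each test has charge $1$ for a variable outside $S$, whose profile has prior at least $1/(2K)$. The regret is at least $\eta u/(8K)=\zeta K/8$.
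- Clause $i$ is tested at most $u$ times. A round of staying contributes at least $\eta/(8K)$ through the profile of $i$. Any other round contributes at least $\eta/(2K^3)$ through $A_0$. The regret is at least $\eta N/(2K^3)=\zeta K/2$.

Since $\mathrm{opt}\le K$, the idealized regret is at least $\zeta\,\mathrm{opt}/8$ in every case.

In each round, the $\chi^2$-divergence of the real response from the idealized one is at most $32\eta^2$, and this also bounds the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the laws of the two plays are within total variation $4\eta\sqrt N$. The sum of the gaps lies in $[0,\eta N]$, so the two regrets differ by at most $4\eta^2N^{3/2}=\zeta/16$. ∎

By Lemma 4, a policy as in Theorem 3 satisfies

$$\mathrm{opt}/16\le R_N/\zeta\le(5\varrho(K)\ln N+1)\,\mathrm{opt}.$$

Here $N$ is polynomial in $K$, and the sum of the gaps divided by $\zeta$ lies in $[0,K^4]$. Polynomially many simulations thus estimate $R_N/\zeta$ within $1/32$ with high probability. This gives a randomized polynomial-time approximation of $\mathrm{opt}$ within a factor $O(\varrho(K)\ln K)$.

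*Part (i).* Dinur and Safra (2004) prove that, for monotone formulas of depth three and size $z$, approximating $\mathrm{opt}$ within $2^{(\log z)^{1-o(1)}}$ is NP-hard. Since $K\le z+1$, our factor is at most $2^{(\log z)^{1-\delta/2}}$ for large $z$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.

*Part (ii).* We use a random partition of the edges, as in Chlamtáč et al. (2023). Fix an integer $j>2/\delta$ and take

$$w=\nu^{1/j},\qquad\beta=2j-1,\qquad\alpha=2j,\qquad r=j(2j+1).$$

These satisfy the conditions of Conjecture 1. Given a hypergraph, make each vertex a variable and each edge a term. Assign each term independently and uniformly to one of $\nu$ clauses, so that $K=2\nu+1$. If a clause is empty, answer "random".

In the dense case, some $w$ vertices span $w^{1+\beta}/r=\nu^2/r$ edges. These meet every clause with probability at least $1-\nu e^{-\nu/r}$, and then $\mathrm{opt}\le\nu^{1/j}$.

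In the random case, a set of at most $\nu^{1-1/j}$ vertices spans at most $\nu^{r-r/j}\,\nu^{\alpha-r+1}=1$ edges in expectation. It therefore spans $\nu$ or more edges with probability at most $1/\nu!$. A satisfying assignment must span $\nu$ distinct edges, so $\mathrm{opt}>\nu^{1-1/j}$ with probability at least $1-2^\nu/\nu!$.

The gap $\nu^{1-2/j}$ between the two cases grows faster than $K^{1-\delta}\ln K$. The approximation thus distinguishes them, contradicting Conjecture 1. ∎
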